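\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Cells versus Neurons: Sharp Approximation of Curved Fronts by Shallow and Randomized Neural Networks with a Partition of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the accuracy of a shallow neural network with a partition of unity (PoU) depends on the number $n$ of cells and the average number $N$ of neurons per cell when the target has a curved front. The target is a piecewise $C^\infty$ function on the unit cube of $\R^d$, $d\ge2$, that jumps across a smooth hypersurface at some point of nonzero Gaussian curvature. The PoU consists of indicator functions of axis-parallel boxes. For $N\ge2$, the smallest squared $L^2$ error has the exact order
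\[
(n^2N)^{-1/(d-1)}.
\]
The lower bound holds for each such target, for every locally square integrable activation, and with no bound on the weights. The upper bound is attained by $\tanh$ networks on dyadic cubes. If the features of each dyadic cube are instead fixed independently of the target, as in adaptive randomized neural networks, then the best possible squared error, averaged over small translations of the target, has the exact order $n^{-1/(d-1)}N^{-1/d}$. In this sense, squared error $\delta$ costs on the order of $\delta^{-(d-1)}$ neurons with adaptive refinement alone or with trained hidden weights alone, and $\delta^{-(d-1)/2}$ neurons with both. These are best-approximation results, so the lower bounds apply to every solver that uses such trial functions.
\end{abstract}

\section{Introduction}

Randomized neural networks (RaNNs) reduce the solution of a linear partial differential equation (PDE) to linear least squares by freezing their hidden parameters. They are usually combined with a partition of unity (PoU), so that each cell of a mesh carries its own shallow network \cite{CCEY,DL,SDW}. When the solution has a shock or an interface, there are three ways to improve accuracy: add cells, add neurons, or adapt the hidden parameters to the solution. This paper asks what each of them is worth.

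For smoothness classes, the approximation theory of networks with fixed hidden parameters is now well developed. Optimal Sobolev rates were obtained by Fu and Wang \cite{FW}, Li, Mao and Xu \cite{LMX}, and Bi and Deng \cite{BD2}. Ming and Yu \cite{MY1,MY2} proved spectral convergence and, in one dimension, rates in the patch size. A function with a jump belongs to $H^s$ only for $s<1/2$, and Sobolev estimates do not use the fact that its singular set is a hypersurface.

Two extreme cases of our question are classical. For a single cell and a \emph{radial} target on a ball, Oskolkov \cite{Osk} and Konovalov, Leviatan and Maiorov \cite{KLM} showed that sums of $N$ arbitrary ridge functions do no better in $L^2$ than polynomials of degree comparable to $N^{1/(d-1)}$. At the other extreme, one straight cut in each of $n$ cells locates a curved surface to accuracy $n^{-2/(d-1)}$. This is the rate of wedgelets in the plane \cite{Don} and of polytopal approximation of smooth convex bodies \cite{Gru}. Ridgelet expansions \cite{CD1}, their localization to squares \cite{Can}, and curvelets \cite{CD2} give further constructions. We are not aware of a sharp lower bound that allows both an arbitrary number of cells and arbitrary networks on them. Entropy arguments do not supply one: they concern the worst member of a class, and they need restrictions on the activation or the weights.

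Our starting point is the adaptive method of Bi and Deng \cite{BD}. It samples features on a reference cube, maps them to the cells, and refines the cells according to a residual indicator. Their experiments, which include a Burgers shock, support the view that local refinement captures sharp features more efficiently than a larger width. Yang and Wang \cite{YW1,YW2} take the complementary approach of adapting the sampling distribution. We quantify both mechanisms for a piecewise smooth target with a curved front, in the sense of Assumptions~\ref{a1} and~\ref{a2}. The contributions are as follows.

\begin{itemize}
\item[1.] On any partition into axis-parallel boxes, with $N_j\ge1$ neurons on the $j$th box, the squared $L^2$ error is at least
\[
c\Big(\sum_j\sqrt{N_j}\Big)^{-2/(d-1)}
\]
(Theorem~\ref{thm:lower}). Each neuron may have its own activation in $L^2_{\rm loc}$, and all weights are unrestricted. With at most $N$ neurons on each of $n$ cells, the bound $c(n^2N)^{-1/(d-1)}$ also holds on shape-regular polytopal meshes and, in the plane, on all convex partitions (Theorem~\ref{thm:mesh}).

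\item[2.] Networks with the $\tanh$ activation on dyadic cubes attain $(n^2N)^{-1/(d-1)}$ for all $n\ge1$ and $N\ge2$, with no logarithmic loss (Theorem~\ref{thm:upper}). In order of magnitude, doubling the number of cells is therefore worth as much as quadrupling the width.

\item[3.] If the features on each dyadic cube do not depend on the target, the squared error averaged over small translations of the target is at least $cn^{-1/(d-1)}N^{-1/d}$, however the partition and the widths are selected. The features of \cite{BD} attain this order when their sampling range is sufficiently small (Theorem~\ref{thm:blind}). For a given accuracy, refinement with such features thus needs the square of the optimal number of neurons.
\end{itemize}

The lower bounds rest on an affine-invariant inequality for ridge sums (Lemma~\ref{lem:avg}). Its proof combines the polynomial projection of Logan and Shepp \cite{LS}, used for ridge lower bounds in \cite{KLM,Mai,Osk}, with an average over translations. Related averaging arguments were used by Borwein and Erd\'elyi \cite{BE} for shift-invariant spaces and by Barron \cite{Bar} for fixed linear spaces. Here curvature enters only through Fourier decay, so no symmetry of the target is needed.

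Section~\ref{s2} defines the networks and the targets. Section~\ref{s3} proves the bounds for free hidden parameters, and Section~\ref{s4} treats adaptive RaNNs. Section~\ref{s5} applies the results to two PDEs, and Section~\ref{s6} concludes. Two longer proofs are placed in the appendices.

\section{Preliminaries}\label{s2}

Throughout, $\Omega=(0,1)^d$ with $d\ge2$, and
\[
m=d-1.
\]
We write $\|\cdot\|_D$ for the norm of $L^2(D)$, $f^y=f(\cdot+y)$, and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx$. The constants in $\lesssim$ and $\asymp$ may depend on $d$ and the target. They never depend on the partition, the widths, the activation or the weights. For a cube or ellipsoid $E=z+E^\circ$ with center $z$, we put $tE=z+tE^\circ$.

\subsection{Shallow networks with a PoU}

A partition of $\Omega$ is a finite family of disjoint open convex cells $K_j\subset\Omega$ whose closures cover $\Omega$. As in \cite{BD,DL}, the PoU consists of the indicator functions of the cells. A network with a PoU has the form
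\begin{equation}\label{net}
U(x)=\sum_j\one_{K_j}(x)\sum_{i=1}^{N_j}W_{i,j}\,\sigma(A_{i,j}\cdot x+B_{i,j}),\qquad N_j\ge1.
\end{equation}
It has \emph{budget $(n,N)$}, for positive integers $n$ and $N$, if there are at most $n$ cells and $\sum_jN_j\le nN$.

A \emph{ridge function} is a function $f(\omega\cdot x)$ with $|\omega|=1$ and $f\in L^2_{\rm loc}(\R)$. A \emph{piecewise ridge sum with widths $N_j\ge1$} is a function that agrees on each $K_j$ with a sum of $N_j$ ridge functions. Every network \eqref{net} with $\sigma\in L^2_{\rm loc}(\R)$ is of this kind, with or without an output bias.

\subsection{Randomized neural networks}\label{s22}

A \emph{feature system} assigns to every dyadic cube $Q\subset\Omega$ a sequence $\phi_{Q,1},\phi_{Q,2},\ldots$ in $L^2(Q)$. Let $\mathcal V(n,N)$ be the set of all functions
\[
v=\sum_j\one_{Q_j}\sum_{i=1}^{N_j}W_{i,j}\phi_{Q_j,i}
\]
with budget $(n,N)$, where $\{Q_j\}$ is any partition into dyadic cubes. Thus the partition, the widths and the output weights are free, and the features are prescribed.

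The RaNNs of \cite{BD} correspond to the random system
\begin{equation}\label{rann}
\phi_{Q,i}(x)=\sigma_D(A_{Q,i}\cdot\mathcal T_Qx+B_{Q,i}),\qquad
\sigma_D(t)=\tanh(t+\tfrac12)-\tanh(t-\tfrac12).
\end{equation}
Here $\mathcal T_Q$ maps $Q$ affinely onto $(-1,1)^d$, and $(A_{Q,i},B_{Q,i})_{i\ge1}$ are independent and uniform on $\{|A|\le M/2\}\times[-M,M]$. The parameters are either shared by all cubes or drawn once, independently, for each cube.

\subsection{Functions with a curved front}

\begin{assumption}\label{a1}
The target is $u=u_0+u_1\one_{\{\Phi>0\}}$, where $u_0,u_1,\Phi$ are real $C^\infty$ functions on a neighborhood of $\overline\Omega$, and $\nabla\Phi\ne0$ on the front $\Gamma=\{\Phi=0\}$.
\end{assumption}

\begin{assumption}\label{a2}
At some point $z_*\in\Gamma\cap\Omega$, both $u_1$ and the Gaussian curvature of $\Gamma$ are nonzero.
\end{assumption}

If the jump vanishes nowhere on $\Gamma$, Assumption~\ref{a2} holds for every closed front inside $\Omega$. For $d=2$ it then holds unless $\Gamma\cap\Omega$ consists of straight segments.

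The Gauss map is a local diffeomorphism at $z_*$, so we may move $z_*$ until no partial derivative of $\Phi$ vanishes there. After reflections $x_i\mapsto1-x_i$ and a rescaling of $\Phi$, there is an axis-parallel cube $Q_0$ centered at $z_*$ such that $2Q_0\subset\Omega$, the Gaussian curvature is nonzero on $\Gamma\cap2Q_0$, and
\begin{equation}\label{mono}
1\le\partial_i\Phi\le L\quad(1\le i\le d),\qquad |u_1|\gtrsim1\qquad\text{on }2Q_0.
\end{equation}
Put $\tilde u=\chi u$, where $\chi\in C_c^\infty(2Q_0)$ equals one on $Q_0$.

We use two classical facts. First, a smooth compactly supported density on a hypersurface of nonvanishing Gaussian curvature has Fourier transform $O(|\xi|^{-(d-1)/2})$ \cite[Chapter VIII, \S3]{Ste}. Repeated use of the divergence theorem on $\{\Phi>0\}$ therefore gives
\begin{equation}\label{decay}
|\widehat{\tilde u}(\xi)|\lesssim|\xi|^{-(d+1)/2}.
\end{equation}
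Second, let $\mathbb P_{<\Lambda}$ denote the polynomials of total degree less than the integer $\Lambda\ge1$. On the unit ball or unit cube $D$, Jackson's inequality reads
\begin{equation}\label{jackson}
\inf_{p\in\mathbb P_{<\Lambda}}\|f-p\|_D\lesssim\Lambda^{-1}\|\nabla f\|_D,\qquad f\in H^1(D).
\end{equation}

Finally, since $\Gamma$ is smooth, a dyadic cube of side $h$ contains $O((h/s)^m)$ dyadic cubes of side $s\le h$ whose closures meet $\Gamma$. For a dyadic number $H\le1$, let $\mathcal P_H$ be the partition obtained by subdividing a dyadic cube as long as its side exceeds $\sqrt H$, or its side exceeds $H$ and its closure meets $\Gamma$. Then
\begin{equation}\label{count}
\#\mathcal P_H\lesssim H^{-d/2}+H^{-m}\lesssim H^{-m}.
\end{equation}
The cells of $\mathcal P_H$ whose closures meet $\Gamma$ have side $H$ and are called \emph{front cubes}.

\section{Approximation properties of networks with a PoU}\label{s3}

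\subsection{Lower bounds}

The difficulty is that ridge functions with nearby directions can cancel, so the norm of a ridge sum does not control its terms. The first lemma never estimates the individual terms.

\begin{lemma}\label{lem:avg}
Let $E\subset\R^d$ be an ellipsoid and $g\in L^1(\R^d)\cap L^2(\R^d)$.
\begin{itemize}
\item[(a)] If $\Pi$ is the orthogonal projection onto a subspace of $L^2(2E)$ of dimension at most $D$, then
\[
\int_{\R^d}\|\Pi g^y\|_{2E}^2\,dy\le D\|\widehat g\|_\infty^2.
\]
\item[(b)] If $w$ is a sum of $N$ ridge functions and $p\in\mathbb P_{<\Lambda}$, then
\begin{equation}\label{key}
\|g\|_E\le\|g-w\|_{3E}+\|g-p\|_{3E}+\Big(\frac{N\Lambda}{|E|}\Big)^{1/2}\|\widehat g\|_\infty.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take an orthonormal basis $(f_k)$ of the subspace and extend it by zero. The function $y\mapsto\int g(x+y)\overline{f_k(x)}\,dx$ is a convolution with $g$. By Plancherel's theorem its $L^2$ norm is at most $\|\widehat g\|_\infty$. Square and sum over $k$.

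(b) Let $P$ be the orthogonal projection of $L^2(2E)$ onto $\mathbb P_{<\Lambda}$. We first recall why $P$ maps a ridge function to a ridge polynomial with the same direction \cite{LS}. By an affine change of variables, assume that $2E$ is the unit ball and the direction is $e_1$. The orthogonal projection $C$ onto functions of $x_1$ averages over slices. Writing $x=(x_1,x')$, we have
\[
C\big(x_1^k(x')^\alpha\big)=c_\alpha x_1^k(1-x_1^2)^{|\alpha|/2},
\]
with $c_\alpha=0$ when $|\alpha|$ is odd. Thus $C$ leaves $\mathbb P_{<\Lambda}$ invariant. Being self-adjoint, it commutes with $P$, which proves the assertion.

Let $\omega_1,\ldots,\omega_N$ be the directions of $w$. Let $\Pi$ be the orthogonal projection onto
\[
Z=\operatorname{span}\{(\omega_i\cdot x)^k:1\le i\le N,\ 0\le k<\Lambda\}.
\]
Translation does not change the directions, so $Pw^y\in Z$ for every $y$. By (a), some $y\in E^\circ$ satisfies $\|\Pi g^y\|_{2E}^2\le N\Lambda\|\widehat g\|_\infty^2/|E|$. Since $E\subset2E+y\subset3E$,
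\begin{align*}
\|g\|_E\le\|g^y\|_{2E}
&\le\|\Pi g^y\|_{2E}+\|g^y-Pw^y\|_{2E}\\
&\le\|\Pi g^y\|_{2E}+\|g^y-Pg^y\|_{2E}+\|g^y-w^y\|_{2E}\\
&\le\|\Pi g^y\|_{2E}+\|g-p\|_{3E}+\|g-w\|_{3E}.\qedhere
\end{align*}
\end{proof}

We apply \eqref{key} to a finite difference of the target, on ellipsoids that may be very eccentric. Fix a constant $C_0\ge dL$. An ellipsoid $E=z+E^\circ$ is \emph{adapted with thickness $b$} if $z\in\Gamma$, $4E\subset Q_0$, $be_i\in\overline{E^\circ}$ for some coordinate vector $e_i$, and
\begin{equation}\label{adapted}
|\nabla\Phi(x)\cdot y|\le C_0b\qquad(x\in4E,\ y\in E^\circ).
\end{equation}
Its \emph{footprint} is $a=|E|/b$. Given such an ellipsoid and $\delta>0$, put
\[
\Delta f=f(\cdot+\delta e_i)-f,\qquad g=\Delta^d\tilde u.
\]
The operator $\Delta$ suppresses the smooth part of the target without increasing the number of ridge functions. A similar device, with spherical means, appears in \cite{Wan}.

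\begin{lemma}\label{lem:g}
Under Assumptions~\ref{a1} and~\ref{a2}, there is $c_0>0$ such that, for every adapted $E$, every $0<\delta\le c_0b$ and every integer $\Lambda\ge1$,
\begin{equation}\label{three}
\|\widehat g\|_\infty^2\lesssim\delta^{d+1},\qquad
\|g\|_E^2\gtrsim a\delta,\qquad
\inf_{p\in\mathbb P_{<\Lambda}}\|g-p\|_{3E}^2\lesssim\frac{ab}{\Lambda}.
\end{equation}
The constants depend only on $u$ and $C_0$.
\end{lemma}

\begin{proof}
Take $c_0\le1/(2d)$. Then the values of $\Delta^df$ on $3E$ involve only values of $f$ on $4E$, where $\tilde u=u$. The first estimate follows from \eqref{decay}, because
\[
|\widehat g(\xi)|\lesssim\min(1,\delta|\xi|)^d|\xi|^{-(d+1)/2}\le\delta^{(d+1)/2}.
\]

By \eqref{mono} and \eqref{adapted}, the central chord of $E$ parallel to $e_i$ has length between $2b$ and $2C_0b$. Hence the projection of $E$ along $e_i$ has $m$-dimensional measure $\asymp a$.

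Let $\epsilon=1/(2+2C_0)$. On $\epsilon E$ we have $|\Phi|\le C_0\epsilon b$. Since $\partial_i\Phi\ge1$, every line parallel to $e_i$ that meets $\epsilon E$ crosses $\Gamma$ in $\frac12E$. On the interval of length $\delta$ preceding the crossing, $\Phi(x)<0<\Phi(x+k\delta e_i)$ for $1\le k\le d$. There,
\[
g(x)=\Delta^d(u_0+u_1)(x)-(-1)^du_1(x)=-(-1)^du_1(x)+O(\delta).
\]
For small $c_0$ this gives $|g|\gtrsim1$ on a subset of $E$ of measure $\gtrsim a\delta$, which is the second estimate.

For the third, put $t=b/\Lambda$ and
\begin{equation}\label{ramp}
u_{[t]}=u_0+u_1\min\{1,\max\{0,\Phi/t\}\}.
\end{equation}
This function differs from $u$ only on $T=\{0<\Phi<t\}$. Each line parallel to $e_i$ meets $T\cap4E$ in a set of length at most $t$, so $|T\cap4E|\lesssim at=ab/\Lambda$. By \eqref{adapted}, $|y\cdot\nabla u_{[t]}|\lesssim1+\Lambda\one_T$ on $4E$ for all $y\in E^\circ$. Mapping $4E$ to the unit ball and using \eqref{jackson}, we find $q\in\mathbb P_{<\Lambda}$ with
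\[
\|u-q\|_{4E}^2\lesssim|T\cap4E|+\Lambda^{-2}\big(|E|+\Lambda^2|T\cap4E|\big)\lesssim ab/\Lambda.
\]
Now take $p=\Delta^dq$.
\end{proof}

The next lemma says that the cost of resolving a piece of the front grows like the \emph{square} of its area.

\begin{lemma}\label{lem:cell}
Under Assumptions~\ref{a1} and~\ref{a2}, there is $c_1>0$ with the following property. Let $E$ be adapted, and let $v$ agree on $4E$ with a sum of $N$ ridge functions. If $0<\delta\le c_0b$ and $N\delta^m\le c_1a^2$, then
\[
\|u-v\|_{4E}^2\gtrsim a\delta.
\]
\end{lemma}

\begin{proof}
On $3E$, the function $w=\Delta^dv$ is a sum of $N$ ridge functions, and $\|g-w\|_{3E}\le2^d\|u-v\|_{4E}$. Take $\Lambda=\lceil Rb/\delta\rceil$ with $R\ge1$. Then
\[
\frac{ab}{\Lambda}\le\frac{a\delta}{R},\qquad
\frac{N\Lambda}{|E|}\,\delta^{d+1}\le\frac{2RN\delta^d}{a}\le2Rc_1a\delta.
\]
Inserting \eqref{three} into \eqref{key} gives
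\[
c\sqrt{a\delta}\le2^d\|u-v\|_{4E}+C\big(R^{-1/2}+(Rc_1)^{1/2}\big)\sqrt{a\delta}.
\]
Choose first $R$ large and then $c_1$ small.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let $\{K_j\}$ be any partition of $\Omega$ into axis-parallel boxes, and let $v$ be any piecewise ridge sum on it with widths $N_j\ge1$. Then
\begin{equation}\label{lower}
\|u-v\|_\Omega^2\gtrsim\Big(\sum_j\sqrt{N_j}\Big)^{-2/(d-1)}.
\end{equation}
In particular, $\|u-v\|_\Omega^2\gtrsim(n^2N)^{-1/(d-1)}$ if $v$ has budget $(n,N)$.
\end{theorem}

\begin{proof}
\emph{Step 1: one ellipsoid in each box.}
Suppose that the box $K=K_j\cap Q_0=\prod_i(p_i,q_i)$ meets $\Gamma$. By \eqref{mono}, $\Phi(p)<0<\Phi(q)$. Assume that $r:=-\Phi(p)\le\Phi(q)$; otherwise argue in the same way from the corner $q$. Put $h_i=\min(q_i-p_i,2r)$.

On $\overline K$ we have $\Phi(x)\ge-r+\sum_i(x_i-p_i)$. Consequently,
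\begin{equation}\label{subbox}
\Gamma\cap\overline K\subset\prod_i[p_i,p_i+h_i].
\end{equation}
Moreover $\Phi(p+h)\ge r$, because either some $h_i$ equals $2r$ or $p+h=q$. The function $t\mapsto\Phi(p+th)$ has derivative at most $2dLr$. It therefore vanishes at some $t\in[\theta,1-\theta]$, where $\theta=1/(2dL)$.

Let $E_j$ be the axis-parallel ellipsoid with center $p+th$ and semi-axes $\theta h_i/4$. Then $4E_j\subset K$, and $E_j$ is adapted with thickness $b_j=\theta\max_ih_i/4$. Its footprint satisfies
\[
a_j\asymp\frac{\prod_ih_i}{\max_ih_i}\lesssim b_j^m.
\]
By \eqref{mono}, $\Gamma\cap Q_0$ is a graph with bounded slope over each coordinate hyperplane. Projecting \eqref{subbox} along its longest side shows that $\Gamma\cap\overline K$ has area $\lesssim a_j$. If an open box $K_j\cap Q_0$ misses $\Gamma$, its closure meets $\Gamma$ in at most one point. Summing over the boxes that meet $\Gamma$, we obtain
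\begin{equation}\label{area}
\sum_ja_j\ge c_2>0.
\end{equation}

\emph{Step 2: summation.}
Let $S=\sum_j\sqrt{N_j}$. Fix a small $c_3\in(0,c_1]$ and define $\delta$ by
\[
c_3^{-1/2}\delta^{m/2}S=c_2/2.
\]
The boxes with $N_j\delta^m>c_3a_j^2$ contribute at most $c_2/2$ to \eqref{area}. For each of the others, $\delta^m\le c_3a_j^2\lesssim c_3b_j^m$, so $\delta\le c_0b_j$ if $c_3$ is small enough. Lemma~\ref{lem:cell} applies to these boxes and yields
\[
\|u-v\|_\Omega^2\gtrsim\frac{c_2}{2}\,\delta\asymp S^{-2/m}.
\]
The last assertion follows from $S\le n\sqrt N$, which is the Cauchy--Schwarz inequality.
\end{proof}

One might hope to do better by fitting the faces of the mesh to the front. The following theorem, proved in Appendix~\ref{appA}, shows that flat faces do not change the order.

\begin{theorem}\label{thm:mesh}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Consider a partition into at most $n$ convex cells, and suppose that either
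\begin{itemize}
\item[(i)] $d=2$, or
\item[(ii)] each cell $K$ is a polytope with at most $q$ facets and $|K|\ge q^{-1}(\diam K)^d$.
\end{itemize}
Then every piecewise ridge sum $v$ with all widths at most $N$ satisfies
\[
\|u-v\|_\Omega^2\gtrsim(n^2N)^{-1/(d-1)}.
\]
In case (ii) the constant also depends on $q$.
\end{theorem}

\subsection{Matching upper bounds}

The construction uses one network on an infinite strip, because a cube becomes very long when the front inside it is rescaled to unit curvature. Let $\Sigma=(-1,1)^m\times\R$. Call a function on $\Sigma$ a \emph{model front} if it has the form
\[
F(X,Y)=G(X,Y-\varphi(X))
\]
with the following properties. The function $\varphi$ belongs to $C^\infty([-1,1]^m)$. The real function $G$ vanishes for $X\notin[-\frac34,\frac34]^m$ and is smooth up to the boundary on each side of $Y=0$. On each side, all derivatives of $G$ decay faster than any power of $|Y|$. A family of model fronts is \emph{bounded} if these bounds on $\varphi$ and $G$ are uniform. The jump is allowed to be zero.

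\begin{lemma}\label{lem:strip}
For every model front $F$ and every integer $N\ge0$, there is a $\tanh$ network $U$ with at most $N$ neurons such that
\[
\|F-U\|_\Sigma^2\le C(1+N)^{-1/m}.
\]
The constant $C$ is uniform over bounded families.
\end{lemma}

The proof is given in Appendix~\ref{appB}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{a1} hold. For all $n\ge1$ and $N\ge2$, there is a network \eqref{net} with $\sigma=\tanh$, on at most $n$ dyadic cubes and with at most $N$ neurons on each, such that
\[
\|u-U\|_\Omega^2\lesssim(n^2N)^{-1/(d-1)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: bounded $n$.}
Cover $\overline\Omega$ by finitely many small balls in each of which $\Gamma$ is absent or is a graph. Smooth cutoffs split $u$ into finitely many pieces supported in these balls. For each piece, extend the graph function smoothly and apply a similarity that takes the ball and $\Omega$ into $(-\frac12,\frac12)^m\times\R$. The piece becomes a model front. Lemma~\ref{lem:strip} then gives a single network on $\Omega$ with squared error $\lesssim N^{-1/m}$. This proves the theorem for $n$ below any fixed constant.

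For larger $n$, use $\mathcal P_H$ with $H\asymp n^{-1/m}$, chosen according to \eqref{count} so that $\#\mathcal P_H\le n$. We may assume that $H$ is small. Put $N'=\lfloor(N-2)/3\rfloor$, so that $1+N'\asymp N$.

\emph{Step 2: smooth parts.}
Let $K\in\mathcal P_H$ have side $h\le\sqrt H$, and let $f$ be $u_0$ or $u_0+u_1$. In coordinates scaled to $K$, we have $f=\ell+h^2f_1$, where $\ell$ is affine and $f_1$ is bounded in $C^\infty$. The single neuron $\epsilon^{-1}\tanh(\epsilon\ell)$ approximates $\ell$ arbitrarily well. Apply Lemma~\ref{lem:strip} to a cutoff of $f_1$. With $1+N'$ neurons, the squared error on $K$ is
\[
\lesssim|K|h^4N^{-1/m}\le|K|H^2N^{-1/m}.
\]
This takes care of all cubes other than the front cubes.

\emph{Step 3: front cubes.}
Let $K$ be a front cube and $z\in\Gamma\cap\overline K$. Choose orthonormal coordinates $(x',y)$ centered at $z$, with the $y$-axis along $\nabla\Phi(z)$. Near $z$,
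\[
\{\Phi>0\}=\{y>\phi(x')\},\qquad\phi(0)=0,\quad\nabla\phi(0)=0,
\]
with bounds on $\phi$ that are uniform in $z$. Put $\rho=2\sqrt d\,H$ and $\Theta=\frac12(1+\tanh)$. On $K$, write $u=f_a+f_b+f_c$, where
\begin{align*}
f_a&=u_0+u_1(z)\Theta(y/\rho^2),\\
f_b&=(u_1-u_1(z))\one_{\{y>\phi\}},\\
f_c&=u_1(z)\big(\one_{\{y>\phi\}}-\Theta(y/\rho^2)\big).
\end{align*}

The term $f_a$ is treated as in Step 2, with the constant $u_1(z)/2$ included in $\ell$ and one additional neuron.

For $f_b$, use $(X,Y)=(x',y)/\rho$. After multiplication by a cutoff equal to one on $K$, the functions $f_b/\rho$ form a bounded family of model fronts. Hence $N'$ neurons give squared error $\lesssim\rho^{d+2}N^{-1/m}$.

For $f_c$, use the parabolic scaling $(X,Y)=(x'/\rho,y/\rho^2)$. The functions $\varphi(X)=\rho^{-2}\phi(\rho X)$ are bounded in $C^\infty$, and $\one_{\{Y>\varphi\}}-\Theta(Y)$ decays exponentially in $Y$. After a cutoff in $X$ alone, we again have a bounded family of model fronts. Hence $N'$ neurons give squared error $\lesssim\rho^{m+2}N^{-1/m}$.

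Each cube uses at most $2+3N'\le N$ neurons, and there are $O(H^{-m})$ front cubes. The total squared error is $\lesssim H^2N^{-1/m}\asymp(n^2N)^{-1/m}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the main result.

\begin{corollary}\label{cor:law}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $n\ge1$ and $N\ge2$,
\[
\inf_U\|u-U\|_\Omega^2\asymp(n^2N)^{-1/(d-1)}.
\]
The infimum may be taken over $\tanh$ networks on dyadic cubes or over all piecewise ridge sums on axis-parallel boxes, in both cases with budget $(n,N)$.
\end{corollary}

\begin{remark}\label{rem:range}
For a fixed total number $nN$ of neurons, the best order is obtained with bounded width. When $N=2$, the construction is a smoothed wedgelet approximation \cite{Don}. The neuron that represents the front has slope of order $H^{-2}$, which is of order $H^{-1}$ on the reference cube. Its hyperplane may be moved by $O(H^2)$ within the cell without changing the order of the error, so it may also be sampled at random from such a window. By comparison, \eqref{rann} with fixed $M$ has bounded slope on the reference cube and ignores the orientation of the front.
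\end{remark}

\section{Adaptive RaNNs}\label{s4}

We now prescribe the features. A feature system could happen to contain one particular target, so we let the position of the target be unknown. Fix $\varrho>0$ such that the closed $2\varrho$-neighborhood of $\Omega$ lies in the neighborhood of Assumption~\ref{a1}. Let $\mathbb E_y$ denote the average over $|y|<\varrho$, and define
\[
\mathcal E(n,N)=\mathbb E_y\inf_{v\in\mathcal V(n,N)}\|u^y-v\|_\Omega^2.
\]
The infimum is inside the average. The partition and the widths may therefore depend on the translated target and on all the features, which covers every error indicator and marking strategy. Constants in this section may depend on $\varrho$.

\begin{lemma}\label{lem:width}
Under Assumptions~\ref{a1} and~\ref{a2}, every subspace $V\subset L^2(\Omega)$ of dimension at most $D$, where $D\ge1$, satisfies
\[
\mathbb E_y\dist(u^y,V)^2\gtrsim D^{-1/d}.
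\]
\end{lemma}

\begin{proof}
Fix a ball $E$ centered at $z_*$, of radius $b\le\varrho/2$, with $4E\subset Q_0$. It is adapted, with direction $e_1$ and footprint $a\asymp1$. Let $\delta\le c_0b$ and $g=\Delta^d\tilde u$. Let $\Pi$ be the orthogonal projection of $L^2(2E)$ onto the restriction of $V$. For $|y|<b$, Lemma~\ref{lem:g} gives
\[
\delta\lesssim\|g\|_E^2\le\|g^y\|_{2E}^2=\|\Pi g^y\|_{2E}^2+\|g^y-\Pi g^y\|_{2E}^2.
\]
On $2E$ we have $g^y=\sum_{k=0}^d(-1)^{d-k}\binom dku^{y+k\delta e_1}$, and all these shifts have length less than $\varrho$. Average over $|y|<b$ and apply Lemma~\ref{lem:avg}(a). The result is
\[
\delta\lesssim D\delta^{d+1}+\mathbb E_y\dist(u^y,V)^2.
\]
Take $\delta=cD^{-1/d}$ with $c$ small.
\end{proof}

\begin{theorem}\label{thm:blind}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $n,N\ge1$.
\begin{itemize}
\item[(a)] Every feature system satisfies
\[
\mathcal E(n,N)\gtrsim n^{-1/(d-1)}N^{-1/d},
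\]
with a constant independent of the system. In particular, this holds for every realization of \eqref{rann} and every $M$.
\item[(b)] For the random system \eqref{rann}, with $\mathbb E$ the expectation over the features,
\[
\limsup_{M\to0}\mathbb E\,\mathcal E(n,N)\lesssim n^{-1/(d-1)}N^{-1/d}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) We compare all adaptive choices with one linear space. Fix a small $\eta\in(0,1)$ and choose dyadic numbers $H$ and $s$ with
\[
2^{-m}\eta<nH^m\le\eta,\qquad\tfrac12HN^{-1/d}<s\le HN^{-1/d}.
\]
Let $V$ be spanned by the indicators of all dyadic cubes of side $s$, together with the first $N(h/H)^m$ features of every dyadic cube of side $h\ge H$, extended by zero. Summing over dyadic $h$,
\[
\dim V\le s^{-d}+\sum_{h\ge H}h^{-d}N(h/H)^m\le s^{-d}+2NH^{-d}\le3s^{-d}.
\]

Fix $y$ and $v\in\mathcal V(n,N)$, with cells $Q_j$ of side $h_j$. Call $Q_j$ \emph{small} if $h_j<H$. Call it \emph{rich} if $h_j\ge H$ and $N_j>N(h_j/H)^m$. The small cells lie in at most $n$ dyadic cubes of side $H$, and
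\[
\sum_{Q_j\text{ rich}}h_j^m\le\frac{H^m}{N}\sum_jN_j\le nH^m\le\eta.
\]
Let $G$ be the union of the small and rich cells. Its complement consists of dyadic cubes of side at least $H$, so $G$ is a union of dyadic cubes of side $s$, up to a null set. By the two preceding bounds, at most $C\eta s^{-m}$ of these cubes meet the translated front.

Define $\tilde v=v$ outside $G$. On each cube of side $s$ in $G$, let $\tilde v$ be the mean of $u^y$. Then $\tilde v\in V$. On $G$, the difference $u^y-\tilde v$ is bounded on the cubes that meet the front and is $O(s)$ on the others. Hence
\[
\dist(u^y,V)^2\le\|u^y-v\|_\Omega^2+C\eta s+Cs^2.
\]
Take the infimum over $v$, average over $y$, and apply Lemma~\ref{lem:width}. Since $s\le\eta^{1/m}$, we obtain
\[
\mathcal E(n,N)\ge\big(c-C\eta-C\eta^{1/m}\big)s,
\]
where $c$ and $C$ do not depend on $\eta$. For a fixed small $\eta$, the right-hand side is $\asymp n^{-1/m}N^{-1/d}$.

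(b) Let $p$ be the largest even integer with $D:=\binom{p+d}{d}\le N$, so that $p+1\asymp N^{1/d}$. For each $y$, use the partition $\mathcal P_H$ of the translated front, with $H\asymp n^{-1/m}$ and at most $n$ cells. For bounded $n$, take $H=1$.

We first approximate by polynomials of degree $p$. On a front cube, use \eqref{ramp} with $t=H/(p+1)$. The transition layer has measure $O(tH^m)$ in the cube, so \eqref{jackson} gives squared error $\lesssim H^d/(p+1)$. On any other cube $K$, it gives squared error $\lesssim|K|H/(p+1)^2$. The total is $\lesssim H/(p+1)$, uniformly in $y$, which is the required order.

It remains to recover these polynomials from the features. This is a flat limit, in the spirit of \cite{Mha}. Write the parameters of a cube as $M(a_i,b_i)$, where the law of $(a_i,b_i)$ does not depend on $M$. The function $\sigma_D$ is even. Moreover,
\[
\sigma_D^{(2k)}(0)=2\tanh^{(2k)}(\tfrac12)\ne0,
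\]
because this is a nonzero integer polynomial evaluated at the transcendental number $\tanh\frac12$. Let $\epsilon_\alpha\in\{0,1\}$ be the parity of $|\alpha|$. Taylor expansion on the reference cube gives, for $1\le i\le D$,
\[
\sigma_D\big(M(a_i\cdot x+b_i)\big)=\sum_{|\alpha|\le p}T_{i\alpha}(M)\,M^{|\alpha|+\epsilon_\alpha}x^\alpha+O(M^{p+1}),
\]
where
\[
\lim_{M\to0}T_{i\alpha}(M)=\frac{\sigma_D^{(|\alpha|+\epsilon_\alpha)}(0)}{\alpha!}\,a_i^\alpha b_i^{\epsilon_\alpha}.
\]
The limit matrix evaluates nonzero multiples of $D$ distinct monomials at $D$ independent points with a density. It is therefore almost surely invertible. Since $|\alpha|+\epsilon_\alpha\le p$, each $x^\alpha$ is then within $O(M)$ of the span of the first $D$ features.

Thus, almost surely and for every $y$, the upper limit of the best squared error as $M\to0$ is at most the squared polynomial error. The best squared error is also bounded by $\|u^y\|_\Omega^2$, so Fatou's lemma finishes the proof.
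\end{proof}

\begin{remark}
Part (b) shows that (a) cannot be improved, even within the family \eqref{rann}. It is not a recommendation to use very small $M$, since the output weights in the flat limit are large.
\end{remark}

\begin{corollary}\label{cor:table}
Under Assumptions~\ref{a1} and~\ref{a2}, the least total number of neurons that gives squared $L^2$ error at most $\delta\in(0,1)$ has the following exact order.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & one cell & best partition\\
\midrule
prescribed features & $\delta^{-d}$ & $\delta^{-(d-1)}$\\
free hidden parameters & $\delta^{-(d-1)}$ & $\delta^{-(d-1)/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first row refers to the best feature system on dyadic cubes and to the error averaged over translations. The second row refers to the individual target $u$ and to partitions into axis-parallel boxes.
\end{corollary}

\begin{proof}
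For the first column, take $n=1$ in Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:blind}. A network with $P$ neurons in total has budget $(P,1)$, which gives the lower bounds in the second column. The upper bounds there follow by taking $N=2$.
\end{proof}

\section{Applications}\label{s5}

\begin{example}[A curved viscous shock]
The Burgers equation $u_t+uu_x=\nu u_{xx}$ has the classical N-wave solution
\[
u_\nu(t,x)=\frac{x/t}{1+\sqrt t\,\exp\big((x^2/t-1)/(4\nu)\big)}.
\]
It is the Hopf--Cole transform of $1+t^{-1/2}\exp((1-x^2/t)/(4\nu))$. Consider it on the space-time square $(1,2)\times(\frac12,\frac32)$, with $0<\nu<1$. The limit $u=(x/t)\one_{\{t>x^2\}}$ satisfies Assumptions~\ref{a1} and~\ref{a2}. On a neighborhood of the closed square,
\[
|u_\nu-u|\lesssim e^{-c|t-x^2|/\nu},\qquad\text{so}\qquad\|u_\nu-u\|_{L^2}\le C_*\sqrt\nu.
\]

We ask for the accuracy $2C_*\sqrt\nu$, which is comparable to the $L^2$ size of the viscous correction. An approximation of $u_\nu$ with this accuracy is within $3C_*\sqrt\nu$ of $u$. Conversely, any function within $C_*\sqrt\nu$ of $u$ achieves it. Corollary~\ref{cor:table} therefore gives these orders for the number of neurons:
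\begin{itemize}
\item $\nu^{-2}$ for prescribed features on one cell;
\item $\nu^{-1}$ for prescribed features on the best dyadic partition;
\item $\nu^{-1}$ for a fully trained shallow network on one cell;
\item $\nu^{-1/2}$ for trained networks on the best partition into boxes.
\end{itemize}
The first two counts refer to the root-mean-square error over small translations. The Burgers experiment in \cite{BD} is of a different kind. Its shock is stationary by symmetry, hence straight in space-time, and Assumption~\ref{a2} fails.
\end{example}

\begin{example}[An elliptic interface problem]
Let $\Phi=|x-z|^2-R^2$ define a sphere inside $\Omega$. Let $\kappa=1$ inside it and $\kappa=\kappa_+$ outside, where $\kappa_+>0$ and $\kappa_+\ne1$. The continuous function $u=\Phi/\kappa$ solves $\nabla\cdot(\kappa\nabla u)=2d$, and $\partial_1u$ satisfies Assumptions~\ref{a1} and~\ref{a2}.

If $\sigma\in H^1_{\rm loc}(\R)$, the cellwise derivative $\partial_1U$ of a network \eqref{net} is a piecewise ridge sum with the same widths. By Theorem~\ref{thm:lower}, every such network on boxes with budget $(n,N)$ satisfies
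\[
\sum_j\|\nabla(u-U)\|_{K_j}^2\gtrsim(n^2N)^{-1/(d-1)}.
\]
Spectral convergence in the energy norm is thus impossible for these trial functions, although $u$ is piecewise quadratic.
\end{example}

The bounds do not apply to curved cells, to networks that receive information about the interface as an extra input \cite{HLL}, or to deeper networks. The last achieve arbitrarily high algebraic rates for smooth fronts \cite{PV}.

\section{Conclusion}\label{s6}

For a piecewise smooth function with a curved front, $n$ boxes carrying an average of $N\ge2$ neurons give a best squared $L^2$ error of exact order $(n^2N)^{-1/(d-1)}$. The $\tanh$ activation attains this order, and no other activation or choice of weights improves it. With prescribed features on dyadic cubes, the best order on average over translations is $n^{-1/(d-1)}N^{-1/d}$. These results confirm, for curved fronts, that refining the PoU is more effective than increasing the width. They also show that adapting the hidden parameters during refinement reduces the order of the neuron count to its square root.

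Two questions remain open. Our lower bounds do not cover rotated anisotropic cells in dimensions $d\ge3$. Our upper bounds are existence results, and it remains to design a residual-driven solver that provably finds the neurons described in Remark~\ref{rem:range}.

\appendix

\section{Proof of Theorem~\ref{thm:mesh}}\label{appA}

\begin{proof}
\emph{Step 1: a lattice of parabolic ellipsoids.}
Near $z_*$, the front is a graph $x_d=\phi(x')$ with nonsingular Hessian. Choose a basis of unit vectors $v_1,\ldots,v_m$ of $\R^m$, and a small ball $B'$ around the projection of $z_*$, such that $|\partial_{v_i}^2\phi|\asymp1$ on $2B'$ for all $i$. This is possible because the zero set of a nonzero quadratic form has empty interior. For $\xi\in B'$ and small $H$, put
\[
E_\xi=\big\{\big(\xi+Hs,\ \phi(\xi)+H\nabla\phi(\xi)\cdot s+H^2t\big):|s|^2+t^2<1\big\}.
\]
On $4E_\xi$, the gradient $\nabla\Phi$ differs by $O(H)$ from its value at the center, and that value is normal to $\Gamma$. Hence $E_\xi$ is adapted, for a fixed $C_0$, with thickness $H^2$ and footprint $\asymp H^m$.

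Let $\xi$ range over the points in $B'$ of the lattice generated by $RHv_1,\ldots,RHv_m$, where $R$ is a large constant. There are $\asymp H^{-m}$ such points, and the sets $4E_\xi$ are disjoint.

\emph{Step 2: a flat face meets few ellipsoids.}
We claim that a subset of a hyperplane with diameter at most $h$ meets
\begin{equation}\label{hits}
O\big((1+h/H)^{m-1}\big)
\end{equation}
of the sets $4E_\xi$.

Let the hyperplane be $\{\ell=0\}$, with $\ell$ affine. Put $\gamma=\partial_d\ell$ and $f(x')=\ell(x',\phi(x'))$. If the hyperplane meets $4E_\xi$, then
\[
|f(\xi)|\le4H|\nabla f(\xi)|+4|\gamma|H^2.
\]
Assign to $\xi$ an index $i$ with $|\nabla f(\xi)|\lesssim|\partial_{v_i}f(\xi)|$. By Taylor's formula, there is $\tau=O(H)$ such that
\[
|f(\xi+\tau v_i)|\lesssim|\gamma|H^2,
\]
with constants independent of $R$.

Suppose that three lattice points on one line parallel to $v_i$ are all assigned the index $i$. For large $R$, the three displaced points are $RH/2$-separated. The second divided difference of $f$ at them is then $O(|\gamma|R^{-2})$. If $\gamma\ne0$, this contradicts $|\partial_{v_i}^2f|\asymp|\gamma|$ once $R$ is large. If $\gamma=0$, then $f$ is affine and nonconstant on the line and has three zeros there, which is also impossible.

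Thus each lattice line parallel to $v_i$ contains at most two points with index $i$. Only $O((1+h/H)^{m-1})$ such lines pass within distance $4H$ of the projection of the given set. This proves \eqref{hits}.

\emph{Step 3: counting.}
Put $h_0=n^{-1/m}$ and $H=\epsilon h_0$, with $\epsilon$ small.

In case (i), the cells are convex polygons. Join two of them when their closures share a segment. The resulting graph is simple and planar, so the interior cell boundaries consist of at most $3n$ segments. By \eqref{hits}, these meet $O(n)=O(\epsilon H^{-1})$ of the ellipsoids.

In case (ii), the facets of the cells with diameter at most $h_0$ meet $O(n\epsilon^{1-m})=O(\epsilon H^{-m})$ ellipsoids. Now let $h=2^kh_0$ with $k\ge0$. A cell with diameter in $(h,2h]$ that meets an ellipsoid lies in an $O(h)$-neighborhood of $\Gamma\cap Q_0$. Comparing volumes, there are $O(h^{-m})$ such cells. Altogether, the facets of these larger cells meet
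\[
\lesssim\sum_{h=2^kh_0}h^{-m}(h/H)^{m-1}\lesssim h_0^{-1}H^{1-m}=\epsilon H^{-m}
\]
ellipsoids.

In both cases, for a fixed small $\epsilon$, at least half of the sets $4E_\xi$ lie in a single cell. Apply Lemma~\ref{lem:cell} to each of them with $\delta=cH^2N^{-1/m}$ and $c$ small. Summing gives
\[
\|u-v\|_\Omega^2\gtrsim H^{-m}H^m\delta\asymp(n^2N)^{-1/m}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:strip}}\label{appB}

The expansion below is a version of the ridgelet expansion \cite{CD1} suited to a strip. The splitting in Step~3 is the parabolic decomposition familiar from curvelets \cite{CD2}. All constants are uniform over a bounded family of model fronts.

\begin{proof}
\emph{Step 1: a synthesis bound.}
Let $e\in L^2(\R)$ satisfy $|\widehat e(\tau)|\le\min(|\tau|^m,|\tau|^{-1})$. We claim that, for $\lambda>0$ and $c\in\ell^2(\Z^m\times\Z)$,
\begin{equation}\label{synth}
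\Big\|\sum_{k,l}c_{k,l}\,e(\lambda Y+k\cdot X-l)\Big\|_\Sigma\lesssim\lambda^{-1/2}\|c\|_{\ell^2}.
\end{equation}
It suffices to treat finite sums. Put $C_k(\tau)=\sum_lc_{k,l}e^{-i\tau l}$. By Plancherel's theorem in $Y$, the square of the left-hand side equals
\[
\frac1{2\pi\lambda}\int_\R|\widehat e(\tau)|^2\int_{(-1,1)^m}\Big|\sum_kC_k(\tau)e^{i\tau k\cdot X}\Big|^2dX\,d\tau.
\]
Cover $(-1,1)^m$ by $O((1+|\tau|)^m)$ period cells of side $2\pi/|\tau|$. Parseval's identity bounds the inner integral by $C(1+|\tau|^{-m})\sum_k|C_k(\tau)|^2$. Now $|\widehat e(\tau)|^2(1+|\tau|^{-m})\lesssim(1+\tau^2)^{-1}$, and each $C_k$ is $2\pi$-periodic. Parseval's identity in $\tau$ gives \eqref{synth}.

\emph{Step 2: expansion of a frequency band.}
The Fourier transform of $F$ in $Y$ is $e^{-i\tau\varphi(X)}s(X,\tau)$, where $s$ is the Fourier transform of $G$ in $Y$. The $Y$-derivatives of $Y^r\partial_X^\alpha G$ up to order $r+1$ are finite measures. Therefore
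\begin{equation}\label{symbol}
|\partial_X^\alpha\partial_\tau^rs(X,\tau)|\le C_{\alpha,r}(1+|\tau|)^{-1-r}.
\end{equation}
Choose an even smooth $\psi\ge0$, supported in $\frac12\le|\tau|\le2$, with $\sum_{j\in\Z}\psi(2^{-j}\tau)=1$ for $\tau\ne0$. Let $F_j$ be obtained from $F$ by the multiplier $\psi(2^{-j}\tau)$. By \eqref{symbol},
\begin{equation}\label{tail}
\Big\|F-\sum_{|j|\le J}F_j\Big\|_\Sigma\lesssim2^{-J/2}.
\end{equation}

Fix $j$ and put $\lambda=2^j$, $\mu=\min(1,\lambda)$ and $\kappa=\max(1,\lambda)$. Then
\[
F_j(X,Y)=\frac{\mu}{2\pi}\int a(X,\tau)e^{i\tau\lambda(Y-\varphi(X))}\,d\tau,\qquad
a(X,\tau)=\kappa\,\psi(\tau)s(X,\lambda\tau).
\]
By \eqref{symbol}, the amplitudes $a$ have a common compact support and are bounded in $C^\infty$, uniformly in $j$.

For $\tau$ in the support of $\psi$, the centered cube of side $2\pi/|\tau|$ contains $(-1,1)^m$. Expand $ae^{-i\tau\lambda\varphi}$ on this cube in the functions $e^{i\tau k\cdot X}$, $k\in\Z^m$. Then expand each coefficient, as a function of $\tau\in(-\pi,\pi)$, in the functions $e^{-i\tau l}$, $l\in\Z$. The resulting coefficients are
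\begin{equation}\label{coef}
c_{k,l}=(2\pi)^{-d}\iint|\tau|^ma(X,\tau)e^{-i\tau(\lambda\varphi(X)+k\cdot X-l)}\,dX\,d\tau.
\end{equation}
They are real, and two applications of Parseval's identity give $\|c\|_{\ell^2}\lesssim1$.

Fix a real Schwartz function $w$ such that $\widehat w$ is even, equals one on the support of $\psi$, and is supported in $\frac14\le|\tau|\le3$. Multiplying the double Fourier series by $\widehat w(\tau)$ and integrating in $\tau$ gives
\begin{equation}\label{band}
F_j=\mu\sum_{k,l}c_{k,l}\,w(\lambda Y+k\cdot X-l)\qquad\text{in }L^2(\Sigma).
\end{equation}

\emph{Step 3: sparsity.}
Use a smooth partition of unity in $X$ to split $a$ into $O(\kappa^{m/2})$ pieces, each supported within distance $O(\kappa^{-1/2})$ of some point $X_0$. For one piece, substitute $X=X_0+\kappa^{-1/2}Z/\tau$ in \eqref{coef}. The phase becomes $\tau t+\zeta\cdot Z+\tau R(Z/\tau)$, where
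\[
t=\lambda\varphi(X_0)+k\cdot X_0-l,\qquad\zeta=\kappa^{-1/2}\big(k+\lambda\nabla\varphi(X_0)\big),
\]
and
\[
R(Z)=\lambda\big[\varphi(X_0+\kappa^{-1/2}Z)-\varphi(X_0)-\kappa^{-1/2}\nabla\varphi(X_0)\cdot Z\big].
\]
The function $R$ does not depend on $(k,l)$. Since $\lambda\le\kappa$, it is bounded in $C^\infty$ on the relevant compact set. The contribution of the piece is therefore $\kappa^{-m/2}$ times the Fourier transform, at $(\zeta,t)$, of a member of a bounded subset of $C_c^\infty$. For every $r$, its modulus is at most
\[
C_r\kappa^{-m/2}(1+|\zeta|)^{-r}(1+|t|)^{-r}.
\]

Let $p=2/9$ and take $r$ large. Summing the $p$th powers first over $l$ and then over $k$ gives $O(\kappa^{m/2-mp/2})$ for each piece. Since $p\le1$, we may add these bounds over the pieces. Thus
\[
\|c\|_{\ell^p}^p\lesssim\kappa^{m-mp/2},\qquad\text{that is,}\qquad\|c\|_{\ell^p}\lesssim\kappa^{4m}.
\]
Deleting all but the $T$ largest coefficients changes $c$ by at most $T^{1/2-1/p}\|c\|_{\ell^p}=T^{-4}\|c\|_{\ell^p}$ in $\ell^2$. Hence, for each $0<\epsilon\le1$, there is a sequence $c'$ with
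\begin{equation}\label{sparse}
\#\operatorname{supp}c'\lesssim\epsilon^{-1/4}\kappa^m,\qquad\|c-c'\|_{\ell^2}\lesssim\epsilon,\qquad\|c'\|_{\ell^2}\lesssim1.
\end{equation}

\emph{Step 4: replacing $w$ by a network.}
Let $\beta$ be the central difference of $\tanh$ of order $m+1$ and step one. It is a network with $m+2$ neurons, and
\[
\widehat\beta(\tau)=\big(2i\sin(\tau/2)\big)^m\,\frac{2\pi\sin(\tau/2)}{\sinh(\pi\tau/2)}.
\]
Thus $|\widehat\beta(\tau)|\lesssim|\tau|^me^{-|\tau|}$, and $\widehat\beta$ has no zero in $0<|\tau|<2\pi$. Define a real Schwartz function $f$ by $\widehat f=\widehat w/\widehat\beta$. With $h=\epsilon^{1/8}$, put
\[
w_\epsilon=h\sum_{r\in\Z,\ |r|\le h^{-2}}f(rh)\,\beta(\cdot-rh).
\]
This is a $\tanh$ network with $O(\epsilon^{-1/4})$ neurons. Poisson summation and the rapid decay of $f$ give
\[
\widehat{w_\epsilon}(\tau)-\widehat w(\tau)=\widehat\beta(\tau)\Big(\sum_{r\ne0}\widehat f(\tau+2\pi r/h)+O(h^8)\Big).
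\]
The sum is bounded and vanishes for $|\tau|<3/h$. Consequently,
\begin{equation}\label{atom}
|\widehat{w_\epsilon}(\tau)-\widehat w(\tau)|\lesssim\epsilon\min(|\tau|^m,|\tau|^{-1}).
\end{equation}

\emph{Step 5: summation over the bands.}
Let $U_j$ be the right-hand side of \eqref{band} with $c'$ and $w_\epsilon$ in place of $c$ and $w$. It has $O(\epsilon^{-1/2}\kappa^m)$ neurons. By \eqref{synth}, \eqref{sparse} and \eqref{atom},
\[
\|F_j-U_j\|_\Sigma\lesssim\mu\lambda^{-1/2}\epsilon=2^{-|j|/2}\epsilon.
\]
For $|j|\le J$, choose $\epsilon=2^{|j|-J}$, and let $U=\sum_{|j|\le J}U_j$. Together with \eqref{tail}, this gives
\[
\|F-U\|_\Sigma\lesssim2^{-J/2}+\sum_{|j|\le J}2^{|j|/2-J}\lesssim2^{-J/2}.
\]
Since $m\ge1$, the number of neurons is
\[
\lesssim\sum_{|j|\le J}2^{(J-|j|)/2+m|j|}\lesssim2^{mJ}.
\]
For large $N$, choose $J$ with $2^{mJ}\asymp N$ so that at most $N$ neurons are used. For bounded $N$, take $U=0$.
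\end{proof}

\end{document}
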